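# Restarting games to see beyond a plateau: sharp forecasting thresholds for learners with few updates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Training stopping rule; Learning curves; Monotone games; Random restarts; Analytic extrapolation

**Abstract.** We ask how far a learning curve can be predicted from the logs of $R$ independent restarts, each stopped after $m$ i.i.d. examples. The learner changes state only when defeated, at most $K$ times, and the target is the expected value of a bounded score after $\tau m$ examples. For fixed $\tau>1$, as $K\to\infty$ and $m/K\to\infty$, prediction has a sharp threshold at $\ln R=KJ(\tau)$, where $J$ is given explicitly by the inverse tangent integral. Above the threshold, one linear functional of the observed curve is accurate for every such learner and every distribution. Below it, two monotone games have indistinguishable logs, although one stays on its plateau and the other reaches almost certain victory. If the defeat probabilities are disclosed, the threshold falls to $K(\ln\tau-1+1/\tau)$. This second threshold also marks where the range of the restarts' scores stops bounding future progress. As a by-product, for fixed $k$ and $d$ and inputs with a density on $\mathbb R^d$, one sample of size $m$ predicts the expected error of the $k$-nearest neighbor rule up to sample size $o(m\ln m)$. For $k=d=1$ this range is optimal.

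## 1. Introduction

A training session that has stopped improving leaves us with a bet. The plateau may be final, or it may precede a sudden gain. Apolloni, Bassis, Gaito, Malchiodi and Zoppis [1] approached this bet through a game in which a player gains strength only when he is defeated. They argued that the number of updates is the proper clock of such a learner. They also proposed to decide on stopping by restarting the training many times and inspecting the dispersion of the results.

Their rule rests on a qualitative argument and a numerical example. The question behind it is how much of the future of a session can be read in the logs of its restarts. We put it as a game in which Bob (B) plays and Carol (C) watches.

**Game_1.**

- *B draws a hidden initial state and then faces i.i.d. instances. His state and the instance determine the result of each contest: victory, tie or defeat.*
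- *After a defeat B moves to a state that depends on the old state and on the instance. Otherwise he keeps his state. He suffers at most $K$ defeats.*
- *The match is played $R$ times independently, and each restart is stopped after $m$ contests.*
- *C knows $K$ and reads all the results, but cannot have further contests played. She must predict B's victory probability after $\tau m$ contests.*

As in [1], the game is *monotone* if no update worsens B's result on any instance. Our positive results do not need monotonicity, and our negative results hold in spite of it.

For $b>0$ put

$$\psi(b)=\int_0^b\arctan s\,ds,\qquad \varphi(b)=\frac2\pi\int_0^b\frac{\arctan s}{s}\,ds .$$

Both functions increase from $0$ to $\infty$, and differentiation shows that $\varphi(b)=\ln b+\varphi(1/b)$. For $\tau>1$ define

$$J(\tau)=2\,\psi\big(\varphi^{-1}(\ln\tau)\big),\qquad I(\tau)=\ln\tau-1+\frac1\tau. \tag{1}$$

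Let $\tau$ be fixed, $K\to\infty$ and $m/K\to\infty$. Our main result, Theorem 13, is that the number of restarts C needs is

$$R=e^{(J(\tau)+o(1))K}.$$

If she is also told the defeat probability of each visited state, as an unlimited test set would tell her, then $J$ is replaced by $I$ (Theorem 9). The two exponents compare as follows.

| | $\tau\to1$ | $\tau=2$ | $\tau\to\infty$ |
|---|---|---|---|
| $I$: defeat probabilities disclosed | $\sim(\tau-1)^2/2$ | $\approx0.19$ | $\sim\ln\tau$ |
| $J$: results only | $\sim\pi^2(\tau-1)^2/4$ | $\approx1.26$ | $\sim\pi\tau$ |

So C's horizon grows exponentially with $(\ln R)/K$ when the defeat probabilities are observable, and only linearly when they are not.

Learning curves are usually extrapolated by fitting a parametric family [2]. Distribution-free results are known for pure memorization, whose learning curve [3] is equivalent to a species discovery curve. Good and Toulmin [4] extrapolated that curve to twice the sample size, and the range was later extended by a logarithmic factor [5,6]. Polyanskiy and Wu [7] found the error rates by combining duality with complex analysis, a strategy that we borrow. Brown and Grabovsky [8] solved the related extrapolation problem for completely monotone functions. These works concern mixtures of single exponentials, which correspond to $K=1$ below. With many updates, a curve can stay flat for a long time and then jump. We know of no earlier extrapolation threshold for this case.

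In statistical physics, the kinetic uncertainty relation [9] bounds the speed of an observable by its variance and the number of jumps. Other speed limits have been applied to training [10]. Corollary 5 is a discrete form of that relation. Theorem 9 follows the principle that importance sampling costs the exponential of a relative entropy [11]. Our forecast from results alone is a formula of Carleman type [12]. The main new tool is a change of variable that makes this formula optimal and also yields the matching lower bound.

Section 2 describes the law of a learner's state. Section 3 treats observable defeat probabilities, and Section 4 proves the main theorem. Section 5 returns to the stopping problem, and Section 6 concludes.

## 2. The statistical framework

### 2.1. Records and sentinels

The instances $S_1,S_2,\dots$ are i.i.d. with law $\mathrm P$ on a space $\mathfrak S$. The learner also has an independent random seed $\omega$. A *record* of length $k$ is a tuple $z=(\omega;s_1,\dots,s_k)$.

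We borrow from [1] the name *sentinels* for the few examples that determine the learner's state. Our definition is different from theirs, and is a factorized form of stable compression (see [13]). Throughout, $K\ge1$.

**Definition 1.** A learner *has at most $K$ sentinels* if it is described by a measurable set $\mathfrak D$ of records of length at most $K$ and by jointly measurable sets $L_0(z),\dots,L_k(z)\subseteq\mathfrak S$, for $z\in\mathfrak D$ of length $k$, with the following property. For every $j\ge0$, almost surely exactly one choice of indices $0=i_0<i_1<\dots<i_k<i_{k+1}=j+1$ satisfies both conditions:

- $z=(\omega;S_{i_1},\dots,S_{i_k})\in\mathfrak D$;
- $S_i\notin L_a(z)$ whenever $i_a<i<i_{a+1}$.

We denote this record by $Z_j$. A *score* is a measurable $F:\mathfrak D\to[0,1]$, which may depend on $\mathrm P$. Its *learning curve* is $f(j)=\mathrm E F(Z_j)$.

**Example 2.**

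- In Game_1 the seed is the initial state. A record belongs to $\mathfrak D$ if each of its instances defeats the state produced by the previous ones. The set $L_a(z)$ consists of the instances that defeat the state reached after $a$ updates. The score is the victory probability, so contest $j+1$ gives an unbiased observation of $f(j)$. Mistake-driven learners with mistake bound $K$ have this form, for instance the Perceptron on bounded data with a margin.
- The same learner may cycle through its sample a fixed number of times, with at most $K$ updates in all. The record lists the examples that cause an update. The set $L_a(z)$ is the union of the losing sets of the states in which the run crosses gap $a$.
- The $K$-nearest neighbor rule has at most $K$ sentinels if distance ties have probability zero. The seed is a labeled test point and the score is the error on it. The record lists its $K$ nearest neighbors, and each $L_a(z)$ is the open ball reaching the farthest of them. A sample of fewer than $K$ examples is its own record, with $L_a(z)=\mathfrak S$.

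On records of length $k$, let $dz$ be the product of the seed law and $\mathrm P^k$. Put $u_a=\mathrm P(L_a(z))$ and $V_z=\sum_{a=0}^kB_au_a$, where $B_0,\dots,B_k$ are the lengths of the blocks into which $k$ independent uniform points cut $[0,1]$. For equal $u_a$, the next identity is familiar from scenario optimization [14].

**Lemma 3.** *The density of $Z_j$ at a record $z\in\mathfrak D$ of length $k\le j$ is*

$$p_j(z)=\binom jk\,\mathrm E(1-V_z)^{j-k}, \tag{2}$$

*and it is zero if $k>j$.*

**Proof.** By uniqueness of the indices, $p_j(z)$ is the sum of $\prod_a(1-u_a)^{j_a}$ over all gap sizes with $j_0+\dots+j_k=j-k$. The Dirichlet moments are $\mathrm E\prod_aB_a^{j_a}=k!\prod_aj_a!/j!$. Expanding $\big(\sum_aB_a(1-u_a)\big)^{j-k}$ by the multinomial theorem gives (2). □

### 2.2. Twisting the training time

For given $m$ and $n$, let $W=p_n/p_m$, with $W=0$ where $p_m=0$.

**Lemma 4.** *Let $m,n,n'>K$ be integers with $n$ strictly between $m$ and $n'$, and let $\alpha=(n'-m)/(n-m)>1$. Then $p_n=Wp_m$, and*

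$$\mathrm E\,W(Z_m)^\alpha=\mathrm E\,W(Z_n)^{\alpha-1}\le\prod_{i=0}^{K-1}\frac{(n-i)^\alpha}{(m-i)^{\alpha-1}(n'-i)} . \tag{3}$$

**Proof.** We have $n-i=(1-1/\alpha)(m-i)+(n'-i)/\alpha$ for every $i$. Hölder's inequality in (2) therefore gives $p_n^\alpha\le c_k\,p_m^{\alpha-1}p_{n'}$, where $c_k$ is the product of the first $k$ factors in (3). In particular, $p_n$ vanishes where $p_m$ does. Every factor is at least $1$ by the weighted arithmetic–geometric mean inequality, so $c_k\le c_K$. Divide by $p_m^{\alpha-1}$ and integrate. □

**Corollary 5.** *Let $m\ge4K$. If $|n-m|\le m/(4\sqrt K)$, then*

$$|f(n)-f(m)|\le3\,\frac{|n-m|}{m}\sqrt{K\operatorname{Var}F(Z_m)}. \tag{4}$$

*For every $n\ge0$ we have $|f(n)-f(m)|\le4\sqrt K\,|n-m|/m$.*

**Proof.** Assume $n\neq m$. Take $n'=2n-m$, so that $\alpha=2$, and let $x=4(n-m)^2/m^2\le1/(4K)$. Since $n-i\ge m/2$, each factor in (3) is at most $1/(1-x)$. Hence

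$$\operatorname{Var}W(Z_m)\le(1-Kx)^{-1}-1\le4Kx/3.$$

Now $f(n)-f(m)$ is the covariance of $F(Z_m)$ and $W(Z_m)$, and (4) follows by Cauchy–Schwarz. The second bound follows from (4) within its range, and exceeds $1$ outside it. □

Next we let time be complex, through the entire function

$$\tilde f(t)=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}f(j).$$

**Lemma 6.** *If $\operatorname{Re}t>0$, then $|\tilde f(t)|\le(\cos\arg t)^{-K}$. For integers $n\ge4K$ we have $|\tilde f(n)-f(n)|\le4\sqrt{K/n}$.*

**Proof.** Substituting (2) and summing the absolutely convergent series gives

$$\tilde f(t)=\int_{\mathfrak D}F(z)\,\frac{t^k}{k!}\,\mathrm E\,e^{-tV_z}\,dz .$$

The integrand has modulus at most $(|t|/\operatorname{Re}t)^K$ times the integrand for the score $F\equiv1$ at time $\operatorname{Re}t$. The latter integrates to $1$, which proves the first claim.

For the second, $\tilde f(n)=\mathrm Ef(N)$ with $N$ Poisson of mean $n$. Apply Corollary 5 and $\mathrm E|N-n|\le\sqrt n$. □

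## 3. Dimensioning the restarts when defeat probabilities are observable

All our threshold statements refer to the regime

$$\tau>1\text{ and }\rho>0\text{ fixed},\quad K\to\infty,\quad m/K\to\infty,\quad n=\lfloor\tau m\rfloor,\quad R=\lceil e^{\rho K}\rceil. \tag{5}$$

"Uniformly" means uniformly over learners with at most $K$ sentinels, instance and seed laws, and scores.

**Lemma 7.** *In regime (5), if $\rho'>I(\tau)$, then $\Pr\big(W(Z_n)>e^{\rho'K}\big)\to0$ uniformly.*

**Proof.** Let $\eta(\alpha)=\alpha\ln\tau-\ln(1+\alpha(\tau-1))$. Since $\eta(1)=0$ and $\eta'(1)=I(\tau)$, some $\alpha_0>1$ has $\eta(\alpha_0)<(\alpha_0-1)\rho'$. Apply Lemma 4 with $n'=m+\lceil\alpha_0(n-m)\rceil$. Then $\alpha\to\alpha_0$, and the right side of (3) is $e^{K(\eta(\alpha_0)+o(1))}$. Markov's inequality gives the claim. □

Our lower bounds for restarts use one monotone game. It has $K$ equal stages, the choice known to give the most regular random clock [15].

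**Game_2.** *The seed is a pair $(\xi,\kappa)$ with $\xi>0$ and $\kappa=\pm1$. Instances are uniform on $[0,1]$. B starts with strength $0$ and gains one unit at each defeat.*

- *Below strength $K$, he loses on instances smaller than $1-e^{-K\xi/m}$ and ties on the others.*
- *At strength $K$, he wins on every instance if $\kappa=+1$, and ties on every instance if $\kappa=-1$.*

Given the seed, let $T_1<\dots<T_K$ be the first points of a Poisson process of rate $K\xi$, and let $T_0=0$. The *extended log* consists of those $T_a$ that are at most $1$, together with $\kappa$ if $T_K\le1$.

**Fact 8.** *Game_2 can be realized so that the first $m$ results and the scores $F(Z_0),\dots,F(Z_m)$ are functions of the extended log, and strength $K$ is reached within $m$ contests only if $T_K\le1$. In regime (5), for fixed $\xi>1/\tau$, strength $K$ is reached within $n$ contests with probability tending to $1$.*

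**Proof.** The variables $\lceil m(T_a-T_{a-1})\rceil$ are independent and geometric with parameter $1-e^{-K\xi/m}$. Use them as the waiting times between defeats. Defeat $a$ then occurs at a contest determined by $T_1,\dots,T_a$, whose number lies in $[mT_a,mT_a+K]$. Finally, $T_K\to1/\xi$ in probability and $K=o(m)$. □

**Theorem 9.** *In regime (5), suppose that for each restart C is also told $F(Z_m)$ and the probabilities $u_0,\dots,u_k$ attached to $Z_m$.*

*(i) If $\rho>I(\tau)$, she has a forecast of $f(n)$ whose expected absolute error tends to $0$ uniformly.*

*(ii) If $\rho<I(\tau)$, every forecast has expected absolute error at least $1/2-o(1)$ for some seed law in Game_2.*

**Proof.** (i) Fix $\rho'\in(I(\tau),\rho)$. By (2), C can compute $W(Z_m)$. She averages $FW\mathbf 1\{W\le e^{\rho'K}\}$ over the restarts. The bias is at most $\Pr(W(Z_n)>e^{\rho'K})$, which tends to $0$ by Lemma 7. The variance is at most $e^{\rho'K}\mathrm EW(Z_m)/R\le e^{(\rho'-\rho)K}$.

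(ii) Fix $\tau'\in(1,\tau)$ with $I(\tau')>\rho$, and compare the constant seeds $(1/\tau',+1)$ and $(1/\tau',-1)$. The Chernoff bound for the Gamma law gives $\Pr(T_K\le1)\le e^{-KI(\tau')}$. So with probability tending to $1$ no restart reaches strength $K$. On this event C receives the same data in both games. By Fact 8, $f(n)\to1$ in the first game, while $f(n)=0$ in the second. □

## 4. Forecasting from the learning curve alone

Without the probabilities $u_a$, C cannot compute $W$. When a restart finishes early, she does not know whether it was a slow one with unusual luck or a rare fast one. We now measure the cost of this ambiguity.

### 4.1. A change of variable

Fix $b>0$ and $\Lambda\ge0$. Let $\ell(y)=-\frac K2\ln(1+y^2)$ for $|y|<b$, and $\ell(y)=\Lambda$ for $|y|\ge b$. On the half-plane $\operatorname{Re}w>0$ define the analytic functions

$$\zeta(w)=\frac2\pi\int_0^b\frac{s\arctan s}{s^2+w^2}\,ds,\qquad Q(w)=\exp\left(\frac2\pi\int_0^\infty\frac{w\,\ell(s)}{s^2+w^2}\,ds\right). \tag{6}$$

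We read $\zeta$ as the logarithm of time. It sends the positive axis to the future and the two rays $\{iy:|y|>b\}$ to the observed past.

We use Fatou's theorem [16]. A bounded analytic function on the half-plane has boundary values almost everywhere, and its value at $\sigma>0$ is their average against the probability density

$$\mathcal P_\sigma(y)=\frac{\sigma}{\pi(\sigma^2+y^2)}.$$

**Lemma 10.**

*(i) $\zeta$ extends continuously to the closed half-plane without $\pm ib$. It is bounded outside any neighborhood of $\pm ib$, it is $O(|w|^{-2})$ at infinity, and $\operatorname{Re}\zeta$ is bounded above.*

*(ii) $\zeta(\bar w)=\overline{\zeta(w)}$, and $-\arctan b\le\operatorname{Im}\zeta(w)\le0$ when $\operatorname{Im}w\ge0$. For $|y|<b$ we have $\operatorname{Im}\zeta(iy)=-\arctan y$. For $|y|>b$ the value $\zeta(iy)$ is real and negative.*

*(iii) For $\sigma>0$ we have $\zeta(\sigma)>0$ and $\varphi(b)-\sigma\le\zeta(\sigma)\le\varphi(b)$.*

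*(iv) $Q$ and $1/Q$ are bounded, and $|Q(iy)|=e^{\ell(y)}$ almost everywhere. For $\sigma>0$,*

$$\frac2\pi\Big(\Lambda\arctan\frac\sigma b-\frac\sigma bK\psi(b)\Big)\le\ln Q(\sigma)\le\frac{2\sigma}{\pi b}\big(\Lambda-K\psi(b)\big)+\frac{K\sigma^2}2 . \tag{7}$$

**Proof.** (i) The behavior at infinity is clear from (6). Write $\ln(s^2+w^2)=\ln(w+is)+\ln(w-is)$ with principal logarithms. Integration by parts gives

$$\pi\zeta(w)=\arctan b\,\ln(b^2+w^2)-\int_0^b\frac{\ln(s^2+w^2)}{1+s^2}\,ds .$$

The integral is continuous on the closed half-plane, because its logarithmic singularities are uniformly integrable. The first term is continuous except at $\pm ib$, where its real part tends to $-\infty$.

(ii) The symmetry and the last claim are read from (6). Since $2s/(s^2+w^2)=1/(s+iw)+1/(s-iw)$,

$$\operatorname{Im}\zeta(\sigma+iy)=-\int_0^b\big(\mathcal P_\sigma(s-y)-\mathcal P_\sigma(s+y)\big)\arctan s\,ds .$$

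The bracket is nonnegative for $y\ge0$. The expression is also minus the Poisson integral of $\mathbf 1\{|s|<b\}\arctan s$. This gives the bounds and the boundary values.

(iii) Positivity is clear, and

$$\varphi(b)-\zeta(\sigma)=\frac2\pi\int_0^b\frac{\arctan s}s\,\frac{\sigma^2}{s^2+\sigma^2}\,ds\in[0,\sigma].$$

(iv) The function $\ln|Q|$ is the Poisson integral of the bounded function $\ell$, which gives the first claims. Let $v(s)=\ln(1+s^2)/(2s^2)\in(0,1/2]$. Then

$$\frac\pi2\ln Q(\sigma)=\Lambda\arctan\frac\sigma b-K\sigma\int_0^bv(s)\,ds+K\sigma\int_0^b v(s)\frac{\sigma^2}{s^2+\sigma^2}\,ds .$$

Integration by parts gives $\int_0^bv=\arctan b-\ln(1+b^2)/(2b)=\psi(b)/b$. The last term lies between $0$ and $\pi K\sigma^2/4$. Together with $\arctan x\le x$, this proves (7). □

### 4.2. The forecast

Given estimates $\hat f(0),\dots,\hat f(m-1)$ and $\sigma>0$, put

$$Y(t)=\sum_{j<m}e^{-t}\frac{t^j}{j!}\hat f(j),\qquad t_0=ne^{-\zeta(\sigma)},$$

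$$\hat A=\frac1{Q(\sigma)}\operatorname{Re}\int_{|y|>b}Q(iy)\,Y\big(t_0e^{\zeta(iy)}\big)\,\mathcal P_\sigma(y)\,dy. \tag{8}$$

This is a linear combination of the $\hat f(j)$, and its coefficients depend on the learner only through $K$. The following bound is not asymptotic.

**Theorem 11.** *Let $f$ be the learning curve of a learner with at most $K$ sentinels. Suppose that $n\ge4K$, $t_0<m$, $\mathrm E|\hat f(j)-f(j)|\le\varepsilon$ for all $j<m$, and*

$$\varepsilon+e^{-(m-t_0)^2/(2m)}\le e^{-\Lambda}. \tag{9}$$

*Then $\mathrm E|\hat A-f(n)|\le1/Q(\sigma)+4\sqrt{K/n}$.*

**Proof.** Let $\Phi(w)=\tilde f(t_0e^{\zeta(w)})$. It is bounded by Lemmas 6 and 10(ii), and $\Phi(\sigma)=\tilde f(n)$. Fatou's theorem gives

$$Q(\sigma)\tilde f(n)=\int_{\mathbb R}Q(iy)\Phi(iy)\,\mathcal P_\sigma(y)\,dy. \tag{10}$$

For $|y|<b$, the same lemmas give

$$|\Phi(iy)|\le(\cos\arctan y)^{-K}=(1+y^2)^{K/2},$$

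so $|Q(iy)\Phi(iy)|\le1$.

For $|y|>b$, the time $t=t_0e^{\zeta(iy)}$ lies in $(0,t_0)$. By Chernoff's bound, a Poisson variable of mean $t$ is at least $m$ with probability at most $e^{-(m-t_0)^2/(2m)}$. Thus (9) gives $\mathrm E|Y(t)-\Phi(iy)|\le e^{-\Lambda}$, while $|Q(iy)|=e^\Lambda$.

Comparing (8) with (10) on these two ranges yields

$$Q(\sigma)\,\mathrm E|\hat A-\tilde f(n)|\le\int_{\mathbb R}\mathcal P_\sigma=1.$$

Lemma 6 bounds the remaining difference $\tilde f(n)-f(n)$. □

### 4.3. Hiding the end of a plateau

The forecast succeeds when $Q(\sigma)$ is large. We now show that when $Q(\sigma)$ is small, rare restarts with other rates can mask the early finishers. The density of $T_K$ in Game_2 is

$$\gamma_\xi(s)=\frac{(K\xi)^Ks^{K-1}e^{-K\xi s}}{(K-1)!}.$$

Let $\|\cdot\|$ be the norm of $L^2[0,1]$.

**Lemma 12.** *Let $0<\sigma<1$ and $\xi_0=(1-\sigma)e^{-\zeta(\sigma)}$. There are finitely many $\xi_i>0$ and real $a_i$, indexed by $i\ge1$, such that*

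$$\sum_{i\ge1}|a_i|+e^\Lambda\Big\|\gamma_{\xi_0}+\sum_{i\ge1}a_i\gamma_{\xi_i}\Big\|\le 2C_b\sqrt K\exp\Big(\frac{2\sigma}{\pi b}\big(\Lambda-K\psi(b)\big)\Big), \tag{11}$$

*where $C_b$ depends only on $b$.*

**Proof.** (1) *Duality.* On real $L^2[0,1]$ consider the seminorm

$$\nu(h)=\inf\Big\{\sum_i|a_i|+e^\Lambda\Big\|h+\sum_ia_i\gamma_{\xi_i}\Big\|\Big\},$$

where the infimum runs over finite families. By the Hahn–Banach theorem, some linear functional dominated by $\nu$ takes the value $\nu(\gamma_{\xi_0})$ at $\gamma_{\xi_0}$. Since $\nu\le e^\Lambda\|\cdot\|$, it is integration against some $g$ with $\|g\|\le e^\Lambda$.

For complex $\xi$, put $G(\xi)=\int_0^1g(s)\gamma_\xi(s)\,ds$. Then $G(\xi_0)=\nu(\gamma_{\xi_0})$, and

$$|G(\xi)|\le\nu(\gamma_\xi)\le1\qquad\text{for }\xi>0. \tag{12}$$

For $x>0$, the probability density $\gamma_x$ is at most $Kx$, so $\|\gamma_x\|^2\le Kx$. Also $|\gamma_\xi|=(|\xi|/\operatorname{Re}\xi)^K\gamma_{\operatorname{Re}\xi}$ when $\operatorname{Re}\xi>0$. Hence

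$$|G(\xi)|\le e^\Lambda\Big(\frac{|\xi|}{\operatorname{Re}\xi}\Big)^K\sqrt{K\operatorname{Re}\xi}\qquad\text{for }\operatorname{Re}\xi>0. \tag{13}$$

Finally, $G(\xi)/\xi^K$ is entire, and for a constant $C$ depending on $K$ and $\Lambda$,

$$|G(\xi)/\xi^K|\le C\,e^{K\max(0,-\operatorname{Re}\xi)}. \tag{14}$$

(2) *A bounded function.* Put $\xi(w)=(1-w)e^{-\zeta(w)}$ and

$$H(w)=\frac{G(\xi(w))}{(1-w)^K}\,e^{-Kw+\zeta(w)/2}.$$

The singularity at $w=1$ is removable, so $H$ is analytic on the half-plane.

Away from $\pm ib$, Lemma 10(i) shows that $\zeta$ is bounded and $\xi(w)=1-w+O(1)$. There the factor $e^{-Kw}$ cancels the growth in (14), and $H$ is bounded.

As $w\to ib$, Lemma 10(ii) shows that $\arg\xi(w)=\arg(1-w)-\operatorname{Im}\zeta(w)$ lies in $[-\arctan b-o(1),\,o(1)]$. So (13) applies with a bounded ratio $|\xi|/\operatorname{Re}\xi$, and it gives $G(\xi(w))=O(|e^{-\zeta(w)/2}|)$. Thus $H$ is bounded near $ib$, and likewise near $-ib$.

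(3) *Boundary values.* For $|y|<b$, the factors $1-iy$ and $e^{-\zeta(iy)}$ have opposite arguments, so $\xi(iy)>0$. By (12),

$$|H(iy)|\le C_b(1+y^2)^{-K/2},\qquad C_b=e^{\sup\operatorname{Re}\zeta/2}\ge1 .$$

For $|y|>b$ we have $\operatorname{Re}\xi(iy)=e^{-\zeta(iy)}$ and $|\xi(iy)|/\operatorname{Re}\xi(iy)=\sqrt{1+y^2}$. By (13), $|H(iy)|\le\sqrt K\,e^\Lambda$.

So the bounded analytic function $H/Q$ has modulus at most $C_b\sqrt K$ almost everywhere on the boundary, and therefore also at $\sigma$. Since $\zeta(\sigma)>0$ and $(1-\sigma)e^\sigma\le e^{-\sigma^2/2}$,

$$\nu(\gamma_{\xi_0})=G(\xi(\sigma))\le C_b\sqrt K\,Q(\sigma)\,e^{-K\sigma^2/2}.$$

By (7), this is at most half the right side of (11). A family that nearly attains the infimum defining $\nu(\gamma_{\xi_0})$ proves the claim. □

### 4.4. The threshold

**Theorem 13.** *Consider regime (5).*

*(i) Let $\rho>J(\tau)$. Suppose that each of $R$ independent restarts of a learner with at most $K$ sentinels supplies unbiased $[0,1]$-valued observations of $f(0),\dots,f(m-1)$. For suitable $b,\sigma,\Lambda$, the forecast (8) applied to their averages satisfies $\mathrm E|\hat A-f(n)|\to0$ uniformly.*

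*(ii) Let $\rho<J(\tau)$. There are two seed laws for Game_2 whose victory curves $f_+$ and $f_-$ satisfy*

$$\max_{j\le m}f_+(j)\to0,\qquad f_+(n)\to1,\qquad\sup_jf_-(j)\to0,$$

*while the total variation distance between the laws of their $R$ extended logs tends to $0$. Hence every forecast based on the results and scores of the restarts has expected absolute error at least $1/2-o(1)$ in one of the two games.*

**Proof.** (i) Choose $b$ and $\lambda$ with $\varphi(b)>\ln\tau$ and $\psi(b)<\lambda<\rho/2$. Then choose $\sigma>0$ so small that

$$\varphi(b)-\sigma>\ln\tau\qquad\text{and}\qquad\lambda\arctan(\sigma/b)>\psi(b)\,\sigma/b .$$

Put $\Lambda=\lambda K$. The averages have $\varepsilon\le1/(2\sqrt R)\le e^{-\Lambda}/2$. By Lemma 10(iii), $t_0/m$ is at most a constant smaller than $1$. As $m/K\to\infty$, condition (9) eventually holds. By (7), $Q(\sigma)$ grows exponentially in $K$. Theorem 11 gives the claim.

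(ii) *The two games.* Choose $b$ and $\lambda$ with $\varphi(b)<\ln\tau$ and $\rho/2<\lambda<\psi(b)$. Choose $\sigma\in(0,1)$ with $\varphi(b)-\ln(1-\sigma)<\ln\tau$, and put $\Lambda=\lambda K$. The number $\xi_0$ of Lemma 12 does not depend on $K$, and it lies in $(1/\tau,1)$ by Lemma 10(iii).

Take the family of Lemma 12 and set

$$a_0=1,\qquad M=\sum_{i\ge0}|a_i|,\qquad h=\sum_{i\ge0}a_i\gamma_{\xi_i}.$$

The right side of (11) tends to $0$. So $M\to1$, and $\|h\|\le e^{-\lambda K}$ for large $K$. Draw the seed of game $\pm$ as follows.

- With probability $1/K$, let $1/\xi$ be uniform on $(0,1)$ and let $\kappa$ be an independent fair sign.
- Otherwise choose $i\ge0$ with probability $|a_i|/M$, and put $\xi=\xi_i$ and $\kappa=\pm\operatorname{sign}a_i$.

With probability tending to $1$, the seed is $(\xi_0,\pm1)$. For this seed $T_K\to1/\xi_0\in(1,\tau)$ in probability. The three limits follow from Fact 8.

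*Their logs.* The law of $\xi$ is the same in both games. So the laws of the extended log agree on the event $T_K>1$. The ratios $T_a/T_K$ are independent of $(T_K,\xi,\kappa)$, and their law does not depend on the game. It remains to compare the densities $d_\pm(s,\kappa)$ of $(T_K,\kappa)$ for $s\le1$. By construction,

$$d_+(s,\kappa)-d_-(s,\kappa)=\kappa\,(1-1/K)\,h(s)/M .$$

In the first branch of the seed law, $T_K$ is the product of a uniform variable on $(0,1)$ and an independent variable $\Gamma$ with density $\gamma_1$. Its density at $s\le1$ is

$$\mathrm E\big[\Gamma^{-1}\mathbf 1\{\Gamma\ge s\}\big]\ge\mathrm E\big[\Gamma^{-1}\mathbf 1\{\Gamma\ge1\}\big].$$

The right side tends to $1/2$, because $\Gamma\to1$ in probability and $\Pr(\Gamma\ge1)\to1/2$. Hence $d_-\ge1/(6K)$ for large $K$. The $\chi^2$ divergence between single extended logs is therefore

$$\chi^2=\sum_{\kappa=\pm1}\int_0^1\frac{(d_+-d_-)^2}{d_-}\,ds\le12K\,e^{-2\lambda K}.$$

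Since $2\lambda>\rho$, we have $R\chi^2\to0$. The total variation distance between $R$ independent logs is at most $\frac12\sqrt{(1+\chi^2)^R-1}$, which tends to $0$.

Finally, the expected errors of any forecast in the two games sum to at least $|f_+(n)-f_-(n)|$ times one minus this distance. □

**Remark 14.** C can use part (i) even if B has no bound on his defeats. She chooses $K$ and considers the learner that stops updating after $K$ defeats. The logs give unbiased observations of its scores $F\mathbf 1\{k<K\}$ and $\mathbf 1\{k=K\}$, where $k$ is the record length. Their curves satisfy $f_1\le f\le f_1+f_2$. She can forecast both ends of this interval, whose length is the probability of reaching $K$ defeats within $n$ contests.

## 5. Returning to the stopping problem

### 5.1. Reading the spread of the restarts

The rule in [1] treats a low dispersion among restarts as a reason to stop. Inequality (4) supports this over the next $m/(4\sqrt K)$ examples. The full reach of the idea is governed by $I$. It requires the exact final scores, but no defeat probabilities.

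**Corollary 15.** *In regime (5), consider the closed interval spanned by the $R$ scores $F(Z_m)$ of the restarts. If $\rho>I(\tau)$, the score $F(Z_n)$ of an independent run lies in this interval with probability tending to $1$ uniformly. If $\rho<I(\tau)$, there is a monotone game in which, with probability tending to $1$, the interval is $\{0\}$ and $F(Z_n)=1$.*

**Proof.** Let $\mathfrak A$ be the set of records whose score is outside the interval. By exchangeability, the independent run has $\Pr(Z_m\in\mathfrak A)\le2/(R+1)$. Fix $\rho'\in(I(\tau),\rho)$. Conditioning on the restarts and using $p_n=Wp_m$ gives

$$\Pr(Z_n\in\mathfrak A)\le\frac{2e^{\rho'K}}{R+1}+\Pr\big(W(Z_n)>e^{\rho'K}\big).$$

This tends to $0$ by Lemma 7. For the converse, use the game with $\kappa=+1$ from the proof of Theorem 9(ii). □

In the asymptotic sense of (5), these results justify the following rule.

**Rule 1.** Given $R$ restarts of length $m$ of a learner with at most $K$ updates, and a budget of $\tau m$ examples:

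- **if** $\ln R>KI(\tau)$ and the final scores differ negligibly, **then** stop, since a longer run is unlikely to leave their range;
- **else if** $\ln R>KJ(\tau)$, or $\ln R>KI(\tau)$ and the defeat probabilities are known, **then** forecast the score and continue when the predicted gain is worth its cost;
- **else** do not regard the plateau as certified.

### 5.2. Forecasting from a single sample

Theorem 11 needs only estimates of the past curve, and these need not come from restarts. This matters when training cannot continue because the examples have run out.

**Corollary 16.** *Fix $k$ and $d$. Let $f(j)$ be the expected error of the $k$-nearest neighbor rule trained on $j$ examples, for binary labels and inputs with a density on $\mathbb R^d$. Tied votes go to a fixed label.*

*(i) From $m$ examples one can compute, for each $n\ge m$, a forecast with*

$$\mathrm E|\hat A-f(n)|\le C_{k,d}\;m^{-m/(24n)} .$$

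*The error therefore vanishes, uniformly over these distributions, if $n=o(m\ln m)$.*

*(ii) For $k=d=1$ and any $\beta>0$, no forecast has expected absolute error tending to $0$ uniformly over these distributions and over $n\le\beta m\ln m$.*

**Proof.** (i) For $j<m$, let $\hat f(j)$ be the leave-one-out error averaged over all subsamples of size $j+1$. This is an unbiased U-statistic.

By Stone's lemma [17, Chapter 11], almost surely a point is among the $k$ nearest neighbors of at most $kc_d$ other points, where $c_d\ge1$ depends only on $d$. Replacing one example thus changes the leave-one-out error on $j+1$ examples by at most $c/(j+1)$, with $c=2kc_d+1$. By the Efron–Stein inequality, its variance is at most $c^2/(j+1)$. A U-statistic of order $j+1$ on $m$ examples has variance at most $(j+1)/m$ times that of its kernel [18]. So we may take $\varepsilon=c/\sqrt m$.

Apply Theorem 11 with $K=k$, $\sigma=1$ and $b=6n/m$. Then $\zeta(1)\ge\ln b-1\ge\ln(2n/m)$, so $t_0\le m/2$. For large $m$, condition (9) holds with $e^{-\Lambda}=2c/\sqrt m$. Using $\arctan(1/b)\ge\pi/(4b)$ and $\psi(b)\le\pi b/2$ in (7), we get

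$$\ln Q(1)\ge\frac{\Lambda m}{12n}-k.$$

The bound follows, with small $m$ absorbed in the constant.

(ii) We use a theorem of Wu and Yang [19]. Consider distributions $(q_i)$ on the integers whose nonzero masses are at least $1/N$. Any estimator of the support size divided by $N$, based on $m$ draws, has worst-case mean squared error at least

$$\exp\Big(-C_0\max\big\{\sqrt{m\ln N/N},\;m/N,\;1\big\}\Big), \tag{15}$$

where $C_0$ is an absolute constant.

Suppose forecasts with error $\delta_m\to0$ exist. Turn each draw $i$ into a uniform point of $[3i,3i+1]$, and give each such interval one fair random label. Averaged over the labels, the nearest neighbor error after $j$ examples is $\mu_j/2$, where $\mu_j=\sum_iq_i(1-q_i)^j$. Averaging the forecasts over the labels therefore estimates every $\mu_j$ with $j\le\beta m\ln m$, with expected error at most $2\delta_m$.

Fix an integer $D$ and let $N=\lfloor\beta m\ln m/D\rfloor$. The sum

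$$\sum_{j<DN}\mu_j=\sum_i\big(1-(1-q_i)^{DN}\big)$$

is within $Ne^{-D}$ of the support size. We obtain an estimator of the normalized support size with expected absolute error at most $2D\delta_m+e^{-D}$. After truncation to $[0,1]$, the same bound holds for its mean squared error. Letting $m\to\infty$ in (15) gives

$$e^{-D}\ge\exp\big(-C_0\max\{\sqrt{D/\beta},1\}\big),$$

which is false for large $D$. □

## 6. Conclusions

For learners with at most $K$ updates, in regime (5), the logs of $R$ restarts reveal the future up to the factor $\tau$ that solves $KJ(\tau)=\ln R$, and in the worst case no further. Observing the defeat probabilities moves this boundary to $KI(\tau)=\ln R$. The second boundary is also the exact reach of stopping when the restarts agree. This confirms, for such learners, the role that [1] assigned to the number of updates and to the dispersion of restarts.

The thresholds are asymptotic, and their lower bounds concern forecasters limited to the logs. They do not cover algorithms that update on every example, such as ordinary back-propagation. Two questions remain open:

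- the exponent when $m/K$ stays bounded, where the discreteness of time cannot be neglected;
- the exact forecasting range from a single sample when the number of sentinels grows with the sample size.
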